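# Approximate Predictive Control Barrier Functions from Suboptimal Labels: Quantile Losses and a Sharp Huber Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive control barrier function (PCBF) is the least constraint slack achievable over a prediction horizon. A regression model fitted to it gives a safety filter that predicts only one step. Existing guarantees compare the model with the global optimum of the slack problem, which is generally non-convex. This paper asks what is learned when the training labels are suboptimal. We let each label be the best of $K$ independent rollouts of a memoryless random policy that satisfies a terminal decrease condition, and we study the exact minimizer of the expected loss. For a quantile loss, this minimizer is a control barrier function for every $K$. For $K\ge2$, every other convex loss of the residual traps the maximum decrease filter outside the constraints on some system, once the tightening increment $\delta$ is small. For the Huber loss with parameter $\kappa$, the total constraint violation from a specified sublevel set is finite for all systems if and only if $(2^{1-1/K}-1)\kappa\le\delta$. Local solvers behave differently. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there are systems of growing dimension for which no safe set of polynomial circuit size contains all states certified by one gradient step. An exactly solvable example compares the losses.

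## I. INTRODUCTION

Learning-based controllers are often combined with a safety filter, which modifies a proposed input when it could lead to a constraint violation. The predictive control barrier function (PCBF) of Wabersich and Zeilinger [2] yields a filter that also recovers from unsafe states. It is defined as the minimal total slack of a predicted trajectory under progressively tightened constraints. Didier, Jacobs, Sieber, Wabersich and Zeilinger [1] move this minimization offline. They label sampled states with the computed slack, fit a neural network using a Huber loss, and impose a decrease condition on the network online.

The analysis in [1] assumes that the network is uniformly close to the global minimum of the slack problem. For nonlinear systems, however, labels come from a local solver or a randomized search and are only upper bounds on that minimum. In online predictive control, suboptimality is tolerable because the previous plan can be shifted and reused [3]. A network stores no plan. It is therefore unclear whether the function it is trained to represent is a control barrier function (CBF) at all, even with unlimited data and capacity.

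*Contributions:* We answer this question for labels that are the best of $K$ independent rollouts of a memoryless random policy satisfying a terminal decrease condition. The results concern the exact minimizer of the expected loss, for convex losses of the residual.

1. Every quantile loss, including the absolute loss, yields a CBF, however suboptimal the labels are (Theorem 1).
2. For $K\ge2$, no other loss does so for all systems and tightenings (Theorem 2).
3. For the Huber loss, we determine the exact ratio between its parameter and the tightening increment up to which the total violation is bounded for all systems (Theorem 3).

We then show that no comparable guarantee can hold for general local solvers and models of size polynomial in the state dimension, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 4).

*Related Work:* The guarantees of [1] are extended to disturbances in [4], and soft constrained value functions are learned in [5]. Both works measure the error against the optimal value. Labels from sampling-based predictive control [6] and from tree search [7] have been used to learn safety value functions, which are validated after training. In [8], quantile regression tunes the conservativeness of a neural CBF for driving.

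The closest positive result is that the value function of a fixed policy is a CBF [9], which parallels cost improvement in rollout algorithms [10]. The best of $K$ rollouts is not such a value function, and we show that its mean can lose the barrier property. Statistics of a single return that admit exact dynamic programming are characterized in [11], [12]. Quantiles are not among them, but a CBF requires only an inequality. Policy optimization for the expected best of several returns is studied in [13].

Our arguments use the behavior of a statistic under mixtures of distributions. This idea comes from the theory of risk measures, where it is linked to dynamic consistency [14] and singles out the mean and the quantiles among distortion risk measures [15].

## II. PRELIMINARIES

Consider the system
$$x(k+1)=f(x(k),u(k))\tag{1}$$
with continuous $f$, a compact input set $\mathcal U$ and state constraints $\mathcal X=\{x\in\mathbb R^n\mid c_x(x)\le0\}$. The function $c_x$ is continuous, and $\{x\mid c_x(x)\le t\mathbf 1\}$ is compact for all $t\ge0$. We write $[\cdot]_+$ for the componentwise positive part and $\|\cdot\|$ for the Euclidean norm.

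**Definition 1 (Safe set).** A set $\mathcal S\subseteq\mathcal X$ is safe if every $x\in\mathcal S$ has an input $u\in\mathcal U$ with $f(x,u)\in\mathcal S$.

**Definition 2 (CBF [2]).** A continuous function $h$ is a CBF with domain $\mathcal D$ if $\mathcal D$ and $\mathcal S=\{h\le0\}\subseteq\mathcal D$ are non-empty and compact, and
$$\min_{u\in\mathcal U}h(f(x,u))\le\begin{cases}h(x)-\Delta h(x),&x\in\mathcal D\setminus\mathcal S,\\0,&x\in\mathcal S,\end{cases}$$
for a continuous decrease function $\Delta h$ that is positive on $\mathcal D\setminus\mathcal S$.

Fix a horizon $N$, tightenings $0=\Delta_0<\dots<\Delta_{N-1}$, a weight $\alpha_f>0$ and a terminal CBF $h_f$. We set $\mathcal S_f=\{h_f\le0\}$, and the domain of $h_f$ is $\mathcal D_f=\{h_f\le\gamma_f\}$ with $\gamma_f>0$. Define
$$\xi_i(x)=\|[c_x(x)+\Delta_i\mathbf 1]_+\|,\qquad V_f(x)=\alpha_f[h_f(x)]_+,\qquad H=\alpha_f\gamma_f .$$
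In particular, $\xi_0(x)$ is the constraint violation at $x$. A plan $\mathbf u\in\mathcal U^N$ with predicted states $x_0=x,x_1,\dots,x_N$ has the cost
$$J(x,\mathbf u)=\sum_{i=0}^{N-1}\xi_i(x_i)+V_f(x_N).\tag{2}$$
The PCBF is $h_{\rm PB}(x)=\min_{\mathbf u}J(x,\mathbf u)$, and its zero set is denoted by $\mathcal S_{\rm PB}$.

Given a continuous model $\hat h$ and a proposed input $u_p$, the filter of [1] solves
$$\min_{u\in\mathcal U}\|u_p-u\|\quad\text{s.t.}\quad\hat h(f(x,u))-\hat h(x)\le-\Delta\hat h(x).\tag{3}$$
The *maximum decrease filter* uses $\Delta\hat h(x)=\hat h(x)-\min_{u\in\mathcal U}\hat h(f(x,u))$. It is always feasible and applies a minimizer of $\hat h(f(x,\cdot))$.

## III. APPROXIMATE PCBF FROM SUBOPTIMAL LABELS

We first relate the label distributions at a state and at its successors. We then treat quantile losses, general convex losses and the Huber loss, and finally turn to local solvers.

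### A. Sampled labels

A *trial* from $x$ generates a plan by $u_i=\pi(x_i,w_i)$. The $w_i$ are independent and identically distributed on a compact metric space $\mathcal W$, and $\pi:\mathbb R^n\times\mathcal W\to\mathcal U$ is continuous. For example, $\pi$ may add noise to a given feedback law.

**Assumption 1.** There is a $\delta>0$ such that $\Delta_i-\Delta_{i-1}\ge\delta$ for $i=1,\dots,N-1$ and
$$\xi_{N-1}(x)+V_f\big(f(x,\pi(x,w))\big)\le[V_f(x)-\delta]_+\qquad\forall x\in\mathcal D_f,\ w\in\mathcal W.\tag{4}$$

Condition (4) restricts the trials only inside $\mathcal D_f$. It holds for $h_f(x)=x^\top Px-\gamma_x$ if $\xi_{N-1}$ vanishes on $\mathcal D_f$, the sampled inputs contract $x^\top Px$ there by a factor $\rho<1$, and $\alpha_f(1-\rho)\gamma_x\ge\delta$.

Let $Z(x)$ be the cost (2) of one trial, and let $G_x(t)=\Pr(Z(x)>t)$. The *label* $Y(x)$ is the least cost among $K$ independent trials, so $\Pr(Y(x)>t)=G_x(t)^K$.

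A *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. Its *regression target* is
$$h_\ell(x)=\min\ \operatorname*{arg\,min}_{a\in\mathbb R}\ \mathbb E\,\ell(Y(x)-a).\tag{5}$$
This is the function that regression with $\ell$ estimates. Since $Y(x)\ge h_{\rm PB}(x)$, we have $h_\ell\ge h_{\rm PB}\ge\xi_0$. By (4), all trials from $\mathcal S_f$ have zero cost, so $h_\ell=0$ on $\mathcal S_f$.

The quantile loss of level $\theta\in(0,1)$ is $\theta[r]_++(1-\theta)[-r]_+$ [16]. Its target is the lower $\theta$-quantile of the label,
$$h_{\rm q}(x)=\min\{a\mid G_x(a)^K\le1-\theta\}.\tag{6}$$
The Huber loss with parameter $\kappa>0$ has the derivative $\max\{-\kappa,\min\{r,\kappa\}\}$. The derivative of its expected loss with respect to $a$ is $\kappa-\int_{a-\kappa}^{a+\kappa}G_x(t)^Kdt$, so its target is
$$h_{\rm Hub}(x)=\min\Big\{a\ \Big|\ \int_{a-\kappa}^{a+\kappa}G_x(t)^K\,dt\le\kappa\Big\}.\tag{7}$$

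Both targets are continuous. Indeed, for $x'$ close to $x$, trials driven by the same noise differ in cost by at most $\epsilon$, uniformly on the compact set $\mathcal W^N$. The values (6) and (7) then also differ by at most $\epsilon$. Since both targets dominate $\xi_0$, their sublevel sets are compact.

The next lemma applies the shifting argument of [2] to a random plan.

**Lemma 1.** Let Assumption 1 hold, let $w_0,\dots,w_N\in\mathcal W$, and put $x_1=f(x,\pi(x,w_0))$. Let $Z$ be the cost of the trial from $x$ driven by $w_0,\dots,w_{N-1}$, and let $Z^+$ be the cost of the trial from $x_1$ driven by $w_1,\dots,w_N$. If $Z\le H$, then $Z^+\le[Z-\xi_0(x)-\delta]_+$. Consequently,
$$\mathbb E_{w_0}\,G_{x_1}\big([t-\xi_0(x)-\delta]_+\big)\le G_x(t)\qquad\forall t\le H.\tag{8}$$

*Proof.* If $v=[c_x(y)+\Delta_{i-1}\mathbf 1]_+\ne0$, then $[c_x(y)+\Delta_i\mathbf 1]_+\ge(1+\delta/\|v\|)v$ componentwise. Hence $\xi_{i-1}(y)\le[\xi_i(y)-\delta]_+$ for every $y$. The bound $Z\le H$ implies $x_N\in\mathcal D_f$, so (4) gives
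$$Z^+\le\sum_{i=1}^{N-1}[\xi_i(x_i)-\delta]_++[V_f(x_N)-\delta]_+\le[Z-\xi_0(x)-\delta]_+ .$$
Thus $Z\le t\le H$ implies $Z^+\le[t-\xi_0(x)-\delta]_+$. Conditionally on $w_0$, the cost $Z^+$ is distributed as $Z(x_1)$, which yields (8). ∎

### B. Learning with a quantile loss

**Theorem 1.** Let Assumption 1 hold, and let $K\ge1$ and $\theta\in(0,1)$. For all $x$ in $\mathcal D_{\rm q}=\{h_{\rm q}\le H\}$,
$$\min_{u\in\mathcal U}h_{\rm q}(f(x,u))\le[h_{\rm q}(x)-\xi_0(x)-\delta]_+ .\tag{9}$$
Hence $h_{\rm q}$ is a CBF with domain $\mathcal D_{\rm q}$ and decrease function $\min\{h_{\rm q},\delta\}$. Its safe set is
$$\mathcal S_{\rm q}=\{x\mid\Pr(Y(x)=0)\ge\theta\},\qquad\mathcal S_f\subseteq\mathcal S_{\rm q}\subseteq\mathcal S_{\rm PB}.$$
For $x(0)\in\mathcal D_{\rm q}$ and any proposed inputs, the maximum decrease filter with $\hat h=h_{\rm q}$ reaches $\mathcal S_{\rm q}$ within $\lceil h_{\rm q}(x(0))/\delta\rceil$ steps and remains there. Moreover, $\sum_{k\ge0}\xi_0(x(k))\le h_{\rm q}(x(0))$.

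*Proof.* Let $t=h_{\rm q}(x)$ and $b=[t-\xi_0(x)-\delta]_+$. By (8) and (6),
$$\mathbb E_{w_0}G_{x_1}(b)\le G_x(t)\le(1-\theta)^{1/K}.$$
Some $w_0$ therefore satisfies $G_{x_1}(b)\le(1-\theta)^{1/K}$, which means $h_{\rm q}(x_1)\le b$. This proves (9). Continuity, compactness and the inclusions follow from Section III-A.

The filter attains the minimum in (9), so $h_{\rm q}$ falls by at least $\min\{h_{\rm q},\delta\}$ at each step. Since $h_{\rm q}\ge\xi_0$, it also falls by at least $\xi_0(x(k))$. Summation gives the last claim. ∎

For $\theta=1/2$, the total closed-loop violation is thus at most the median label at the initial state. The quality of the search determines the sizes of $\mathcal S_{\rm q}$ and $\mathcal D_{\rm q}$, but it does not affect the CBF property. The decrease function is also explicit, so (3) can be used with $\Delta\hat h=\min\{h_{\rm q},\delta\}$ without a second optimization problem.

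**Remark 1.** The error of a network can now be measured against the function it is trained to fit. If $|\hat h-h_{\rm q}|\le\epsilon$ on $f(\mathcal D_{\rm q},\mathcal U)$, the successor chosen by the maximum decrease filter satisfies the bound in (9) up to an additional $2\epsilon$. For $2\epsilon<\min\{\delta,H\}$, trajectories from $\mathcal D_{\rm q}$ enter $\{h_{\rm q}\le2\epsilon\}$ in finite time and stay there. Labels with a wide range of magnitudes can be replaced by $\log(1+Y)$, since quantiles commute with continuous increasing maps.

### C. Learning with other convex losses

The $K$ trials may use different first inputs, whereas the filter must commit to one. A state can therefore receive better labels than any of its successors: one successor offers a reliable moderate cost, another offers a chance of a low cost, and the label benefits from both. A quantile is unaffected because it tests one cost level at a time.

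**Definition 3 (Trap).** A state $x^\circ\notin\mathcal X$ is a trap of $\hat h$ if $x^\circ\in f(x^\circ,\mathcal U)$ and $\hat h(x^\circ)<\hat h(y)$ for every other $y\in f(x^\circ,\mathcal U)$.

At a trap, (3) is infeasible for every positive decrease. The maximum decrease filter stays there, and violates the constraints forever, whatever inputs are proposed.

For a distribution $P$, let $T(P)$ denote the value (5) when the label is the minimum of $K$ independent draws from $P$.

**Proposition 1.** Let $P_1,P_2$ be finitely supported distributions, $\lambda\in(0,1)$ and $\delta>0$. Suppose that
$$T(\lambda P_1+(1-\lambda)P_2)+\delta<\min\{T(P_1),T(P_2)\}.\tag{10}$$
Then, for every $N\ge3$, there is a system with scalar state and finite input set that satisfies Assumption 1 with $\Delta_i=i\delta$ and for which $h_\ell$ has a trap $x^\circ$. The level $H$ can be made arbitrarily large without changing the labels at $x^\circ$.

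*Proof.* Since $T$ commutes with translations, we may assume that the supports $A_1,A_2$ lie in $[0,\infty)$. Choose $\eta>0$ such that (10) holds with $\delta+\eta$ in place of $\delta$. Let the *nodes* $x^\circ,y_1,y_2$ and $z_a$, $a\in A_1\cup A_2$, be distinct positive integers.

Equip $\mathcal W=\{1,2\}\times A_1\times A_2$ with the distribution $(\lambda,1-\lambda)\otimes P_1\otimes P_2$. Set $\mathcal U=\mathcal W\cup\{0\}\subset\mathbb R^3$ and $\pi(x,w)=w$. The input $(j,a_1,a_2)$ acts by
$$x^\circ\mapsto y_j,\qquad y_i\mapsto z_{a_i},\qquad z_a\mapsto0 .$$
The input $0$ fixes every node, and all inputs map $[-\frac12,\frac12]$ to $0$. Put $c_x(x^\circ)=\eta$ and $c_x(z_a)=a-\delta$, and put $c_x=-N\delta$ at $y_1,y_2$ and on $[-\frac12,\frac12]$. Extend $f$ and $c_x$ continuously, with $c_x(x)\to\infty$ as $|x|\to\infty$. For $h_f(x)=|x|-\frac14$ and $\gamma_f=\frac14$, the left side of (4) vanishes for every $\alpha_f$.

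A trial from $y_i$ visits some $z_a$ at step one and has cost $a\sim P_i$. A trial from $x^\circ$ visits some $z_a$ at step two and has cost $\eta+a+\delta$, with $a\sim\lambda P_1+(1-\lambda)P_2$. These costs do not depend on $\alpha_f$. The successors of $x^\circ$ are $x^\circ,y_1,y_2$, and $h_\ell(x^\circ)<\min_ih_\ell(y_i)$ by the choice of $\eta$. ∎

**Theorem 2.** Let $K\ge2$, and let $\ell$ be a loss that is not a positive multiple of a quantile loss. There is a $\delta_0>0$ such that, for all $\delta\in(0,\delta_0)$ and $N\ge3$, the target $h_\ell$ has a trap in $\{h_\ell\le H\}$ for some system satisfying Assumption 1 with $\Delta_i=i\delta$.

*Proof.* Where it exists, $\ell'$ is negative on $(-\infty,0)$ and positive on $(0,\infty)$. If it were constant on both half-lines, $\ell$ would be a multiple of a quantile loss. Hence there are points of differentiability $r_1<r_2<r_3$ whose derivatives satisfy $\psi_1<\psi_2<\psi_3$ and $\psi_1<0<\psi_3$.

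Parametrize the distributions of a variable $Z$ on $\{r_1,r_2,r_3\}$ by $p=\Pr(Z\ge r_2)$ and $q=\Pr(Z=r_3)$. They form the triangle $0\le q\le p\le1$, and mixtures correspond to convex combinations. For the minimum $Y$ of $K$ draws,
$$\mathbb E\,\ell'(Y)=\Psi(p,q):=\psi_1+(\psi_2-\psi_1)p^K+(\psi_3-\psi_2)q^K .$$
The convex function $a\mapsto\mathbb E\,\ell(Y-a)$ has derivative $-\Psi$ at $0$. All its minimizers are therefore positive if $\Psi>0$ and negative if $\Psi<0$.

We have $\Psi(0,0)<0<\Psi(1,1)$. Thus $\Psi$ has a zero on the diagonal of the triangle and a different zero on the path formed by the other two edges. For $K\ge2$, $\Psi$ is strictly convex, so it is negative at the midpoint of these zeros.

Move both zeros slightly towards $(1,1)$. Then $\Psi$ becomes positive at both points and stays negative at their midpoint. The corresponding distributions satisfy
$$T(\tfrac12P_1+\tfrac12P_2)<0<\min\{T(P_1),T(P_2)\},$$
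and Proposition 1 applies for all small $\delta$. ∎

For the squared loss, scaling the distributions scales the gap in (10), so traps exist for every $\delta$. In each of these systems, taking $H$ large makes Theorem 1 apply at $x^\circ$. A quantile loss then gives recovery from the same state using the same labels.

### D. Learning with the Huber loss

The Huber loss approaches a multiple of the absolute loss as $\kappa\to0$, so the tightening can be expected to compensate for a small $\kappa$. The exact threshold is determined by
$$\bar\sigma=2^{-1/K},\qquad c_K=2\bar\sigma-1=2^{1-1/K}-1 .$$
Here $c_1=0$, $c_2=\sqrt2-1$, and $c_K$ increases to $1$. We need the following inequality. Its proof refines the classical argument for the nesting of Lorentz spaces, see, e.g., [17, Ch. V].

**Lemma 2.** Let $0\le\sigma\le\bar\sigma$ and $g\ge c_K(1-\sigma^K)$. If $G:[0,\infty)\to[0,1]$ is non-increasing and $\int_0^1G\le\sigma$, then $\int_g^{1+g}G^K\le\sigma^K$.

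*Proof.* We first show that
$$t-t^K\le g\qquad\forall t\in[\sigma,1].\tag{11}$$
The ratio $(t-t^K)/(1-t^K)=1-(1+t+\dots+t^{K-1})^{-1}$ is non-decreasing and equals $c_K$ at $\bar\sigma$. For $t\in[\sigma,\bar\sigma]$, this gives $t-t^K\le c_K(1-t^K)\le g$. On $[\bar\sigma,1]$, the function $t-t^K$ is non-increasing because $K\bar\sigma^{K-1}=K/(2\bar\sigma)\ge1$. This proves (11).

Replacing $G$ by a convex combination of $G$ and $1$, we may assume that $\int_0^1G=\sigma$. For $r\in[0,1]$, let $\tau(r)$ and $\tau_g(r)$ be the lengths of $\{G>r\}$ within $[0,1]$ and $[g,1+g]$, respectively. We claim that
$$\tau_g\le\tau\max\{\tau,\sigma\}^{K-1}.\tag{12}$$
This is clear if $\tau=1$. Otherwise, $\tau_g=[\tau-g]_+$. For $\tau\ge\sigma$, the claim follows from (11). For $\tau<\sigma$, convexity and (11) give $[\tau-g]_+\le(\tau/\sigma)[\sigma-g]_+\le\tau\sigma^{K-1}$.

Let $A(r)=\int_0^r\tau$. Since $\tau$ is non-increasing and $A(1)=\sigma$, we have $A(r)\ge r\max\{\tau(r),\sigma\}$. By (12),
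$$\int_g^{1+g}G^K=\int_0^1Kr^{K-1}\tau_g(r)\,dr\le\int_0^1KA(r)^{K-1}\tau(r)\,dr=\sigma^K.\qquad∎$$

**Theorem 3.** Let $K\ge1$ and $\kappa,\delta>0$.

(a) Suppose that $c_K\kappa\le\delta$ and that Assumption 1 holds with this $\delta$. If $h_{\rm Hub}(x)\le H-\kappa$ and $a=h_{\rm Hub}(x)-\xi_0(x)$, then
$$\min_{u\in\mathcal U}h_{\rm Hub}(f(x,u))\le a-\min\{\delta-c_K\kappa,\ [a-\kappa]_+\}.\tag{13}$$
From any such initial state, the maximum decrease filter with $\hat h=h_{\rm Hub}$ satisfies $\sum_{k\ge0}\xi_0(x(k))\le h_{\rm Hub}(x(0))$.

(b) If $c_K\kappa>\delta$, then for every $N\ge3$ there is a system satisfying Assumption 1 with $\Delta_i=i\delta$ for which $h_{\rm Hub}$ has a trap in $\{h_{\rm Hub}\le H-\kappa\}$.

*Proof.* (a) Let $b$ be the right side of (13), and put
$$\mu=\min\{a,\kappa\}=\min\{b,\kappa\},\qquad L=\kappa+\mu,\qquad\sigma=(\mu/L)^{1/K}\le\bar\sigma .$$
The function $\bar G(t)=G_x(t+\xi_0(x))$ equals $1$ for $t<0$. Hence (7) gives
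$$\int_{a-\mu}^{a+\kappa}\bar G^K\le\kappa-(\kappa-\mu)=L\sigma^K .$$
By Jensen's inequality, the mean of $\bar G$ over $[a-\mu,a+\kappa]$ is at most $\sigma$.

Let $\tilde G_y(t)=G_y([t]_+)$. Since $a+\kappa+\xi_0(x)\le H$, inequality (8) yields $\mathbb E_{w_0}\tilde G_{x_1}(t-\delta)\le\bar G(t)$ on this interval. By Fubini's theorem, there is a successor $y$ of $x$ such that the mean of $\tilde G_y$ over $[a-\mu-\delta,a+\kappa-\delta]$ is at most $\sigma$.

Shifting the latter interval to the right by
$$\delta-(a-b)\ge c_K\kappa=c_K(1-\sigma^K)L$$
gives $[b-\mu,b+\kappa]\subset[0,\infty)$. After rescaling by $L$, Lemma 2 implies $\int_{b-\mu}^{b+\kappa}G_y^K\le L\sigma^K=\mu$. Therefore $\int_{b-\kappa}^{b+\kappa}G_y^K\le\kappa$, that is, $h_{\rm Hub}(y)\le b$. This proves (13). Along the closed loop, $h_{\rm Hub}$ falls by at least $\xi_0(x(k))$ at step $k$, and the bound on the sum follows.

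(b) Choose $\beta\in(\delta/\kappa,c_K)$. Let $P_1$ be the point mass at $0$, and let $P_2$ have mass $p$ at $2\kappa$ and mass $1-p$ at $-2\kappa$. For the mixture $\lambda P_1+(1-\lambda)P_2$, the integral in (7) at $a=-\beta\kappa$ equals $\kappa F(\lambda,p)$, where
$$F(\lambda,p)=(1+\beta)\big(\lambda+(1-\lambda)p\big)^K+(1-\beta)\big((1-\lambda)p\big)^K .$$
We have $F(0,\bar\sigma)=1$ and $\partial_\lambda F(0,\bar\sigma)=K\bar\sigma^{K-1}(\beta-c_K)<0$. Choose first a small $\lambda>0$ and then $p$ slightly above $\bar\sigma$ such that $F(\lambda,p)<1$. The mixture then satisfies $T<-\beta\kappa<-\delta$.

On the other hand, $T(P_1)=0$. For $P_2$, the integral in (7) at $a=0$ equals $2\kappa p^K>\kappa$, so $T(P_2)>0$. Proposition 1 completes the proof. ∎

In particular, the guarantee holds for all $K$ simultaneously exactly when $\kappa\le\delta$. If $c_K\kappa<\delta$ and $H>2\kappa$, then (13) also shows that $h_{\rm Hub}-\kappa$ is a CBF with domain $\{h_{\rm Hub}\le H-\kappa\}$. Its zero sublevel set may contain states with violation up to $\kappa$, whereas $\mathcal S_{\rm q}$ lies inside $\mathcal X$.

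**Remark 2.** The traps in Theorems 2 and 3 do not rely on the tie-breaking in (5), because both proofs separate all minimizers. They persist for every model that is sufficiently close to the target at $x^\circ,y_1,y_2$. A more accurate fit therefore does not remove them.

### E. Labels from a local solver

Lemma 1 holds because the tail of a trial is again a trial. A local solver has no such property. It may find a safe plan using gradient information that is no longer available after the first input has been applied. The next result shows that no choice of loss or training procedure can repair this in general.

**Theorem 4.** There is a family of PCBF problems with $N=4$ and continuous piecewise polynomial data, given by formulas of size polynomial in a parameter $d$, together with finite sets of states $\mathcal A_d$, such that:

(a) At each $x\in\mathcal A_d$, one projected gradient step of unit size on $J(x,\cdot)$, started at $\mathbf u=0$, returns a plan of cost zero.

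(b) If there are safe sets $\mathcal S_d\supseteq\mathcal A_d$ in which membership of binary vectors is decided by Boolean circuits of size polynomial in $d$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Part (b) covers sublevel sets of ReLU networks with rational weights of polynomial total bit length.

*Proof.* Encode a 3-CNF formula in $d$ variables by the binary vector $\varphi$ indicating which of the $O(d^3)$ possible clauses it contains. For $a\in\mathbb R^d$, give the positive and negative literals of variable $j$ the values $[2a_j-1]_+$ and $[-2a_j-1]_+$. Let $\Lambda_C(a)$ be the sum of the literal values in clause $C$, and define
$$\Phi(\varphi,a)=\sum_C[\varphi_C-\Lambda_C(a)]_+ .$$
A satisfying assignment $s\in\{\pm1\}^d$ gives $\Phi(\varphi,s)=0$. Conversely, if $\Phi(\varphi,a)<1$, each clause of the formula has a literal of positive value, so the signs of $a$ satisfy the formula. Moreover, $\Phi(0,\cdot)=0$, and $\Phi(\varphi,\cdot)$ is constant near $0$.

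Take the state $x=(\varphi,s,\varphi',s',\varphi'',s'',z)$, the input $(v,a)\in[-1,1]^{1+d}$ and the dynamics
$$f=\big(0,\ 0,\ \varphi,\ [1-2v]_+s,\ \varphi',\ s',\ z^+\big),$$
$$z^+=4\big((1-v)\|s\|_\infty+\Phi(\varphi'',a)+\|s''\|_1-a^\top s''\big).$$
Let $c_x(x)=\|x\|_\infty-2$ and $\Delta_i=i/4$. The input $(1,0)$ at least halves the norm
$$V(x)=32\|(\varphi,s)\|_1+16\|(\varphi',s')\|_1+8\|(\varphi'',s'')\|_1+|z| .$$
Hence $h_f=V-\frac12$ with $\gamma_f=\frac12$ is a terminal CBF, and $\xi_3$ vanishes on $\mathcal D_f$. Let $\mathcal A_d$ consist of the states $(\varphi,s,0,\dots,0)$ in which $s\in\{\pm1\}^d$ satisfies $\varphi$. From such a state,
$$x_1=(0,0,\varphi,[1-2v_0]_+s,0,0,4(1-v_0)),\qquad x_2=(0,0,0,0,\varphi,[1-2v_0]_+s,0).$$
Only the last entry of $x_3$ can be nonzero, and $x_4=0$.

(a) Near $\mathbf u=0$, only steps one and three have positive slack, and
$$J=\text{const}-4v_0+4(1-2v_0)(d-s^\top a_2).$$
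At $\mathbf u=0$, the gradient is $-4-8d$ in $v_0$, $-4s$ in $a_2$, and zero in all other inputs. The projected step gives $v_0=1$ and $a_2=s$, for which all slacks vanish.

(b) Let $y_\varphi=(0,0,0,0,\varphi,0,0)$. If $\varphi$ is satisfiable, some trajectory starts at a state $(\varphi,s,0,\dots,0)\in\mathcal A_d$ and remains in $\mathcal S_d$. The condition $x_1\in\mathcal X$ forces $v_0\ge\frac12$, so $y_\varphi=x_2\in\mathcal S_d$.

Conversely, if $y_\varphi\in\mathcal S_d$, it has a successor in $\mathcal X$. Then $\Phi(\varphi,a)\le\frac12$ for some $a$, and $\varphi$ is satisfiable. Membership of $y_\varphi$ in $\mathcal S_d$ therefore decides 3-SAT. ∎

A filter that stores the computed plan keeps these systems safe from $\mathcal A_d$ in polynomial time. The difficulty arises when the stored plan is replaced by a function of the state.

**Remark 3.** Sampled labels do not have this obstruction, by the derandomization argument of Adleman [18]. Let $\mathcal A\subseteq\mathcal S_{\rm q}$ be finite and non-empty. A trial from any $x\in\mathcal A$ has zero cost with probability at least $\theta/K$. By a union bound, there is a list of $\lfloor(K/\theta)\ln|\mathcal A|\rfloor+1$ noise sequences containing a zero-cost trial for each $x\in\mathcal A$.

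Add all cyclic shifts of these sequences, which enlarges the list by a factor of at most $N$. The least cost over the enlarged list is continuous, dominates $\xi_0$, vanishes on $\mathcal A\cup\mathcal S_f$, and satisfies (9) by Lemma 1. It is thus a CBF that requires a number of trials logarithmic in $|\mathcal A|$. Its values are deterministic, so labels generated from such a fixed list can be fitted with any loss.

## IV. NUMERICAL EXAMPLE

We compare the losses on an instance whose regression targets can be computed in closed form.

*System:* We use the construction of Proposition 1 with $\eta=0.1$ and $\lambda=1/2$. The values $N=50$, $\delta=0.004$ and $\alpha_f=1000$ are those used in [1]. A trial from $y_1$ always costs $2$. A trial from $y_2$ costs $0$ with probability $1/4$ and $4$ otherwise.

*Learning:* Let $K=2$. The label at $y_2$ is $0$ or $4$ with probabilities $7/16$ and $9/16$. The label at $x^\circ$ is $0.104$, $2.104$ or $4.104$ with probabilities $15/64$, $40/64$ and $9/64$. Theorem 3 guarantees a finite total violation for $\kappa\le0.004/(\sqrt2-1)\approx0.00966$.

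*Results:* Table I lists the targets and the total violation of the maximum decrease filter started at $x^\circ$.

**Table I: Regression targets and closed-loop violation**

| Target | $x^\circ$ | $y_1$ | $y_2$ | Next state | Total violation |
|---|---|---|---|---|---|
| Squared loss | 1.9165 | 2 | 2.25 | $x^\circ$ | $\infty$ |
| Huber, $\kappa=1$ | 1.954 | 2 | 29/9 | $x^\circ$ | $\infty$ |
| Huber, $\kappa=0.009$ | 2.10265 | 2 | 3.993 | $y_1$ | 2.096 |
| Quantile, $\theta=1/2$ | 2.104 | 2 | 4 | $y_1$ | 2.096 |
| Quantile, $\theta=1/4$ | 2.104 | 2 | 0 | $y_2$ | 0.1 |
| Exact $h_{\rm PB}$ | 0.104 | 2 | 0 | $y_2$ | 0.1 |

The squared loss and the Huber loss with $\kappa=1$ trap the filter, while the other targets recover. At each of the three states, the squared-loss target is at least as close to $h_{\rm PB}$ as the median target. Hence the distance to the exact PCBF does not indicate which filter recovers.

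## V. CONCLUSION

We studied which function an approximate PCBF learns from suboptimal labels. For the best of $K\ge2$ independent trials under a terminal decrease condition, the quantile losses are exactly the convex residual losses whose target is a CBF for all systems and tightenings. The Huber loss bounds the total violation for all systems exactly when $(2^{1-1/K}-1)\kappa\le\delta$. For general local solvers, a safe set of polynomial circuit size cannot retain all certified states unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The negative results use constructed systems and do not imply that the vehicle example in [1] fails. The positive results concern regression targets, so the error of a trained network must still be bounded separately. Samplers that adapt between trials or use temporally correlated noise are not covered.
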